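\documentclass[conference,onecolumn,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\iO}{\mathsf{iO}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\begin{document}
\title{Fast Post-Processing of Shadows\\ Requires Storing the State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Classical shadows predict an observable of bounded Hilbert--Schmidt norm from a constant number of copies of an $n$-qubit state. The known general post-processing methods take time exponential in $n$, even on a quantum computer that is given a circuit for the observable. This paper shows that, under standard assumptions, no choice of measurement makes the procedure efficient, even for rank-one observables. The main tool is an unconditional reduction: any procedure that predicts rank-one observables from a stored record can be used to rebuild the state from such a record. Assuming subexponentially secure obfuscation and one-way functions, and learning with errors, it follows that no polynomial-time protocol exists, even with joint measurements on polynomially many copies and $0.99n$ qubits of memory. With $o(n)$ copies and $Q$ qubits of memory, we show that the optimal time for recognizing a rank-one target is $2^{(n-Q)/2}$, up to lower-order terms in the exponent, under the quantum strong exponential time hypothesis.
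\end{abstract}

\section{Introduction}
A full description of a state $\rho$ in dimension $d=2^n$ can only be learned from exponentially many copies. Shadow tomography \cite{Aar18} avoids this cost by asking only for expectation values. Classical shadow tomography (CST), due to Huang, Kueng and Preskill \cite{HKP20}, obtains them from a record that is collected before the observables are known. With random Clifford measurements, $O(B/\epsilon^2)$ copies suffice to predict an observable with $\tr(O^2)\le B$ to error $\epsilon$. The exponential cost reappears in the post-processing. Honjani and Heidari \cite{HH25} proposed to move that step to a quantum computer. Their quantum-to-classical-to-quantum (QCQC) procedure prepares the stored snapshots again and feeds them to a circuit that measures $O$. It lowers the dependence of the running time on the dimension from $d^2$ to $d$.

This raises the question of whether a better QCQC procedure could run in time $\poly(n)$. There is much freedom: the second phase may inspect the gates of the circuit, and the first phase may use more copies, joint measurements, or some quantum memory. The impossibility results we know of do not answer the question. Those of Aaronson \cite{Aar18}, based on \cite{AK07}, and of Kretschmer \cite{Kre21} treat the observable as a black box. Those of \c{C}akan and Goyal \cite{CG24} and Champion et al.\ \cite{CKNY24} hold for explicit circuits, but their observables are decryption procedures, for which no bound on $\tr(O^2)$ is given. They therefore do not address the observables for which Clifford shadows are sample-efficient.

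We answer the question in the negative. Our lower bounds apply to explicit circuits and to the easiest prediction task: the circuit measures $\proj{\psi}$, and one must decide whether the input was $\psi$ or was orthogonal to it.
\begin{itemize}
\item \emph{Prediction implies reconstruction} (Theorem \ref{th:rec}). From any $N$-copy protocol we obtain a procedure that rebuilds $\psi$ from a record, with fidelity $\Omega(N^{-4})$. It runs the second phase once forward and once backward. No assumption is needed. In particular, efficient post-processing would give polynomial-size circuits for all unique ground states of local Hamiltonians with inverse-polynomial gap.
\item \emph{The optimal exponent} (Theorems \ref{th:upper} and \ref{th:lower}). With $Q$ qubits of memory, $O(1)$ copies and about $\sqrt{d/2^Q}$ uses of the circuit suffice. Under the quantum strong exponential time hypothesis, no protocol with $o(n)$ copies has a smaller exponent. For classical records, the factor $d$ of \cite{HH25} thus drops to $\sqrt d$ and no further.
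\item \emph{No polynomial-time protocol} (Theorem \ref{th:crypto}). Under standard cryptographic assumptions, a polynomial-time protocol cannot work with $(1-\xi)n$ qubits of memory, for any constant $\xi>0$. The number of copies may even grow with the size of the circuit. The threshold is sharp, since with $n$ qubits one can store a copy.
\end{itemize}

The reduction places $\psi$ in a superposition of many branches, each masked by a random Pauli operator. Flipping the signs of half of the branches gives an orthogonal state, so the protocol must be slightly sensitive to the sign of a typical branch. Because one branch has small amplitude, this sensitivity is almost linear in its mask. A Fourier transform over the masks then returns $\psi$.

\subsection{Other related works}
Aaronson and Kuperberg \cite{AK07} proved that detecting a black-box reflection about an unknown state takes $\Omega(\sqrt{d/(S+1)})$ queries, given $S$ bits of advice. This is the black-box precedent for Theorem \ref{th:lower}. Our decision task is a computational form of Winter's quantum identification \cite{Win04}. Rebuilding a state from a classical message is called telegraphing by Nehoran and Zhandry \cite{NZ24}. Karaiskos et al.\ \cite{KRM25} study the complexity of deciding whether a shadow is valid, while our records are always honestly generated. Trade-offs between memory and the number of copies appear in \cite{CCHL21,CGY24}. Efficient certification is possible for most targets when their amplitudes can be queried \cite{HPS24}, which is a different access model.

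The reconstruction circuit adapts the quantum Goldreich--Levin algorithm of Adcock and Cleve \cite{AC02}, and its analysis uses a trace bound in the spirit of Gill and Massar \cite{GM00}. The algorithm with quantum memory resembles the decoder of Yoshida and Kitaev \cite{YK17}. The hard states of Section \ref{sec:crypto} are pseudorandom phase states \cite{JLS18}, verified by a random walk as in \cite{FGH12}. Quantum coins with a rank-one verifier were proposed in a black-box model in \cite{MS10}. Public-key coins without oracles were constructed in \cite{CGKNY25}, with a verifier that accepts many states. We need a rank-one verifier, so we give a separate construction. It uses lossy LWE matrices \cite{PW08}, punctured programs \cite{SW14}, and input-by-input hybrids \cite{CLTV15}.

\section{Preliminaries and Model Formulation}
\noindent\textbf{Notations:} We write $[K]=\{1,\dots,K\}$, $\norm{\cdot}_1$ for the trace norm, and $\bar\psi$ for the entrywise conjugate of $\psi$. The notation $\tilde O$ hides logarithmic factors. The \emph{masks} are the real unitary matrices
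\[
\CG=\{\pm X^uZ^v:\ u,v\in\{0,1\}^n\}.
\]
A sum over $P$ ranges over the $d^2$ masks $X^uZ^v$. Time is the number of Clifford+T gates, and measurements and random choices are purified whenever a circuit is run coherently.

\subsection{Problem Formulation}
An observable is specified by a circuit $C$ with at most $F$ gates. It acts on the input and on ancillas, and outputs a real number $y$. Let $O_C$ and $O_C^{(2)}$ be the operators with $\EE[y]=\tr(O_C\rho)$ and $\EE[y^2]=\tr(O_C^{(2)}\rho)$. Jensen's inequality in an eigenbasis of $O_C$ gives $\tr(O_C^2)\le\tr(O_C^{(2)})$. Equality holds when $C$ measures $O_C$ projectively, as in \cite{HH25}.

A \emph{protocol} has two phases. The first applies an arbitrary instrument, chosen without knowledge of $C$, to $\rho^{\otimes N}$. It leaves a \emph{record}, which consists of a classical string $s$ and a memory of $Q$ qubits. We write its Kraus operators as $M_{s,i}$, where $i$ is discarded and $\sum_{s,i}M_{s,i}^\dagger M_{s,i}=\II$. The second phase is a quantum circuit whose inputs are the record and the description of $C$. CST and QCQC have $Q=0$.

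\begin{problem}[Estimation]\label{pb:est}
Given that $\tr(O_C^{(2)})\le B$, estimate $\tr(O_C\rho)$ to error $\epsilon$ with probability at least $2/3$.
\end{problem}

We call $C$ a \emph{test} of the pure state $\psi$ if it outputs a bit and $\norm{O_C-\proj{\psi}}_1\le\eta$, where $\eta=10^{-3}$.

\begin{problem}[Rank-one prediction]\label{pb:dec}
The circuit $C$ is a test of $\psi$, and the input is a pure state that is equal or orthogonal to $\psi$. Accept in the first case and reject in the second, with probability at least $2/3$.
\end{problem}

A protocol for Problem \ref{pb:est} with $B=2$ and $\epsilon=1/3$ solves Problem \ref{pb:dec}. All our lower bounds are proved for Problem \ref{pb:dec}, so they hold for both.

Every $Q$-qubit density matrix $\omega$ satisfies
\begin{equation}\label{eq:mem}
\omega\preceq 2^Q\cdot(\II/2^Q).
\end{equation}
Hence replacing the memory by the maximally mixed state lowers the probability of any later event by a factor of at most $2^Q$.

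\subsection{Classical Shadow Tomography}
Apply a uniformly random Clifford unitary $U$ to $\rho$ and measure, obtaining $b$. The snapshot $\sigma=U^\dagger\proj{b}U$ satisfies \cite{HKP20}
\begin{equation}\label{eq:hkp}
\EE[\sigma]=\frac{\rho+\II}{d+1},\qquad \operatorname{Var}\big[(d+1)\tr(O\sigma)\big]\le3\tr(O^2).
\end{equation}

\subsection{Tools and Assumptions}
Besides amplitude amplification, we use three known results.

\emph{Mean estimation} \cite{Mon15}. If the output of a circuit has variance at most $v^2$, its mean can be estimated to error $\delta<v$, with any constant confidence, using the circuit and its inverse $\tilde O(v/\delta)$ times.

\emph{Eigenvalue discrimination} \cite{GSLW19}. Let a circuit accept according to the operator $H$, and let $0<t\le1/2$. With $O(t^{-1/2})$ uses of the circuit and its inverse, one can accept according to $\chi(H)$. Here $0\le\chi\le1$, $\chi\le0.01$ on $[0,t/2]$, and $\chi\ge0.99$ on $[t,1]$.

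\emph{Designs} \cite{BHH16}. Let $\Pi_t$ project onto the symmetric subspace of $t$ copies, and let $D_t=\tr\Pi_t$. One can sample in time $\poly(n,t)$ a circuit $W$ such that, for every pure state $\phi$,
\begin{equation}\label{eq:design}
\tfrac12\,\Pi_t/D_t\preceq\EE_W\big(W\proj{\phi}W^\dagger\big)^{\otimes t}\preceq\tfrac32\,\Pi_t/D_t .
\end{equation}
By taking partial traces, the same holds for fewer than $t$ copies.

The quantum strong exponential time hypothesis (QSETH) \cite{ACL20,BPS21} states that for every $c>0$ there is a $k$ such that $k$-SAT on $n$ variables has no quantum algorithm with time $O(2^{(1/2-c)n})$. It is used only in Theorem \ref{th:lower}. The next assumption is used only in Section \ref{sec:crypto}.

\begin{assumption}\label{as:crypto}
The following hold against non-uniform quantum adversaries.
\begin{enumerate}
\item There are a one-way function and a perfectly correct indistinguishability obfuscator $\iO$ for classical circuits with subexponential security. That is, for some $c>0$, adversaries of size $2^{\kappa^c}$ have advantage at most $2^{-\kappa^c}$ at large security parameter $\kappa$.
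\item Learning with errors (LWE) \cite{Reg09} is hard with a subexponential modulus-to-noise ratio. That is, for each integer $L\ge4$ there are a polynomial $m(\lambda)$ and an efficiently samplable error distribution on the integers in $[-2^\lambda,2^\lambda]$ with the following property. For $q=2^{L\lambda}$ and every polynomial $\ell$, the pair $(A_0,\,t^{\top}A_0+e^{\top})$ is pseudorandom. Here $A_0\in\ZZ_q^{m\times\ell}$ and $t\in\ZZ_q^m$ are uniform, and $e$ consists of independent errors.
\end{enumerate}
\end{assumption}

Recall that $\iO$ makes equivalent circuits of equal size indistinguishable. The one-way function gives pseudorandom generators, pseudorandom functions (PRFs) secure against superposition queries \cite{Zha12}, and subexponentially secure puncturable PRFs (see \cite{SW14}). A key punctured at $x$ evaluates the PRF at all other inputs, and the value at $x$ stays pseudorandom given that key. We decrease $c$ so that it also applies to the puncturable PRF.

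\section{Main Results}
We first prove the reduction from prediction to reconstruction. Section \ref{sec:trade} uses it to find the optimal exponent for protocols with few copies. Section \ref{sec:crypto} treats polynomially many copies.

\subsection{From Prediction to Reconstruction}\label{sec:rec}
Let $\mathsf D$ be any circuit that takes a string $s$, a mask $G\in\CG$ and a memory register, and accepts or rejects. For fixed $s$ and $G$ it is a unitary $\mathsf D_{s,G}$ on the memory and its ancillas, followed by a projector $\Pi_{\rm acc}$. Let $\Theta_s(G)$ be its acceptance operator on the memory, and set
\[
\Gamma_s(G)=\Theta_s(G)-\Theta_s(-G).
\]
The circuit $\mathsf{Rec}[\mathsf D]$ acts on a record as follows.
\begin{enumerate}
\item Prepare a sign qubit and two $n$-qubit registers $u,v$ in uniform superposition. Together they describe a mask $G$.
\item Controlled on $G$, apply $\mathsf D_{s,G}^\dagger(2\Pi_{\rm acc}-\II)\mathsf D_{s,G}$.
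\item Apply the Bell transform $\ket{u,v}\mapsto(X^uZ^v\otimes\II)\ket{\Omega}$, where $\ket{\Omega}=d^{-1/2}\sum_x\ket{x,x}$. This takes $n$ Hadamard gates and $n$ CNOT gates.
\item Output the second $n$-qubit register.
\end{enumerate}

\begin{lemma}\label{lem:gl}
Let the string be $s$ and the memory be a vector $\ket{w}$, not necessarily normalized. For every pure state $\psi$, the output $\tau$ of $\mathsf{Rec}[\mathsf D]$ satisfies $\bra{\psi}\tau\ket{\psi}\ge\norm{\Lambda_s(w)}^2$, where
\[
\ket{\Lambda_s(w)}=d^{-3/2}\sum_P\Gamma_s(P)\ket{w}\otimes P\ket{\bar\psi}.
\]
\end{lemma}
\begin{IEEEproof}
When the ancillas start and end in $\ket{0}$, the operator of step 2 acts on the memory as $2\Theta_s(G)-\II$. Consider the component of the final state in which the ancillas are $\ket0$ and the sign qubit is $\ket-$. It equals
\[
\frac1d\sum_P\Gamma_s(P)\ket{w}\otimes(P\otimes\II)\ket{\Omega}.
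\]
Since $(\II\otimes\bra{\psi})\ket{\Omega}=d^{-1/2}\ket{\bar\psi}$, projecting the output register onto $\psi$ leaves $\Lambda_s(w)$. The remaining components are orthogonal to this one on the discarded registers, so their contribution is nonnegative.
\end{IEEEproof}

The next lemma is the central estimate. It shows that a protocol can sense the sign of a light branch only if $\mathsf{Rec}$ recovers the content of that branch.

\begin{lemma}\label{lem:core}
Let $J$ be an isometry from $\mathbb C^d$ to a larger space, and let $a$ be a unit vector orthogonal to its range. For $0<\mu<1$ and a pure state $\psi$, set
\[
\ket{\Psi_G}=\sqrt{1-\mu}\,\ket a+\sqrt\mu\,JG\ket\psi .
\]
Draw $G\in\CG$ uniformly and apply any instrument to $\Psi_G^{\otimes N}$. Let $\Delta$ be the probability that $\mathsf D$ accepts the record with mask $G$, minus the probability that it accepts with mask $-G$. Let $\CF$ be the expectation of $\bra\psi\tau\ket\psi$ when $\mathsf{Rec}[\mathsf D]$ is applied to the record of $a^{\otimes N}$. Then
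\[
\Delta\le2\sqrt{N\mu\,\CF}+3(N\mu)^{3/2}.
\]
\end{lemma}
\begin{IEEEproof}
Put $z=N\mu$ and $Y_G=\sum_{s,i}M_{s,i}^\dagger\Gamma_s(G)M_{s,i}$. Then $-\II\preceq Y_G\preceq\II$, $Y_{-G}=-Y_G$, and
\[
\Delta=\EE_G\bra{\Psi_G^{\otimes N}}Y_G\ket{\Psi_G^{\otimes N}}.
\]
Expand $\Psi_G^{\otimes N}=\sum_l\phi_l$, where $\phi_l$ collects the terms with exactly $l$ factors $JG\psi$. These vectors are orthogonal, and replacing $G$ by $-G$ multiplies $\phi_l$ by $(-1)^l$. The squared norms $p_l=\norm{\phi_l}^2$ form the binomial distribution with parameters $N,\mu$. In particular, $\sum_{l\ge t}p_l\le z^t/t!$.

Let $\phi_{\rm e}$ and $\phi_{\rm o}$ be the sums over even and odd $l$. The even--even and odd--odd terms cancel between $G$ and $-G$, so $\Delta=2\operatorname{Re}\EE_G\bra{\phi_{\rm e}}Y_G\ket{\phi_{\rm o}}$. Moreover,
\begin{align}
\big|\bra{\phi_{\rm e}}Y_G\ket{\phi_{\rm o}}-\bra{\phi_0}Y_G\ket{\phi_1}\big|
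&\le\norm{\phi_{\rm e}-\phi_0}\,\norm{\phi_{\rm o}}+\norm{\phi_{\rm o}-\phi_1}\nonumber\\
&\le\Big(\frac1{\sqrt2}+\frac1{\sqrt6}\Big)z^{3/2}\le\frac32z^{3/2}.\label{eq:tail}
\end{align}

It remains to bound the linear term. The map
\[
V\ket{x}=N^{-1/2}\sum_{t=1}^N\ket a^{\otimes(t-1)}\otimes J\ket x\otimes\ket a^{\otimes(N-t)}
\]
is an isometry, and we have $\phi_0=\sqrt{p_0}\,a^{\otimes N}$ and $\phi_1=\sqrt{p_1}\,VG\psi$. Define
\[
\ket{w_{s,i}}=M_{s,i}\ket{a}^{\otimes N},\qquad \ket{v_{s,i}}=\sum_xM_{s,i}V\ket x\otimes\ket x .
\]
Completeness of the instrument gives $\sum_{s,i}\norm{v_{s,i}}^2=\tr(V^\dagger V)=d$. The sign of $G$ cancels between $Y_G$ and $G$, and every $P$ is real. Therefore,
\begin{align*}
\EE_G\bra{a^{\otimes N}}Y_GVG\ket\psi
&=\frac1{d^2}\sum_{s,i}\sum_P\bra{w_{s,i}}\Gamma_s(P)M_{s,i}VP\ket\psi\\
&=\frac1{\sqrt d}\sum_{s,i}\langle\Lambda_s(w_{s,i})|v_{s,i}\rangle .
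\end{align*}
By Cauchy--Schwarz, the modulus is at most $(\sum_{s,i}\norm{\Lambda_s(w_{s,i})}^2)^{1/2}$. By Lemma \ref{lem:gl}, this is at most $\sqrt\CF$. The claim follows from $p_0p_1\le z$ and \eqref{eq:tail}.
\end{IEEEproof}

We now build states in which every branch is light. Let $K=2^k$. For a table of masks $\bG=(G_1,\dots,G_K)$, define the $(n+k)$-qubit state
\begin{equation}\label{eq:lift}
\ket{\Psi_\bG}=\frac1{\sqrt K}\sum_{r\in[K]}\ket r\otimes G_r\ket\psi .
\end{equation}
Given a test $C$ of $\psi$, the circuit $C[\bG]$ applies $\sum_r\proj r\otimes G_r^\dagger$ and then runs $C$. It accepts if $C$ accepts and the first register is in the uniform superposition. Its observable is a unitary conjugate of $\proj{+}^{\otimes k}\otimes O_C$, so it is a test of $\Psi_\bG$. Its size is $F'=F+O(K(n+k))$.

\begin{theorem}\label{th:rec}
Suppose a protocol with $N$ copies and $Q$ qubits of memory solves Problem \ref{pb:dec} on $n+k$ qubits for tests of size $F'$, where $K=2^k\ge81N^3$. Let its second phase take time $T$. Then there are a sender and a receiver with the following properties, for every $n$-qubit state $\psi$ and every test $C$ of $\psi$ of size $F$.

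The sender does not know $C$. It applies an isometry to each of $N$ copies of $\psi$, runs the first phase once, and sends a classical message and $Q$ qubits. The receiver is given $C$, runs in time $O(T)+\poly(n,K,F)$, and outputs a state $\tau$ with
\[
\EE\bra\psi\tau\ket\psi\ge\frac1{36NK}.
\]
\end{theorem}
\begin{IEEEproof}
Draw $\bG$ uniformly, and let $\bG^{(j)}$ be $\bG$ with its first $j$ entries negated. Let $\alpha_j$ be the acceptance probability on input $\Psi_\bG$ and circuit $C[\bG^{(j)}]$. The inner product of $\Psi_\bG$ and $\Psi_{\bG^{(j)}}$ is $1-2j/K$. Hence $\alpha_0\ge2/3$ and $\alpha_{K/2}\le1/3$. For uniform $j\in[K/2]$, this gives
\begin{equation}\label{eq:hyb}
\EE_j[\alpha_{j-1}-\alpha_j]\ge\frac2{3K}.
\end{equation}

The sender draws $j$ and $(G_r)_{r\ne j}$, and maps each copy of $\psi$ to
\[
\ket a=\frac1{\sqrt{K-1}}\sum_{r\ne j}\ket r\otimes G_r\ket\psi .
\]
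It runs the first phase on $a^{\otimes N}$ and sends the record together with its random choices. Let $\mathsf D$, on mask $G$, run the second phase with the circuit
\[
C[-G_1,\dots,-G_{j-1},\,G,\,G_{j+1},\dots,G_K].
\]
The receiver runs $\mathsf{Rec}[\mathsf D]$.

Fix the sender's choices and apply Lemma \ref{lem:core} with $J\ket x=\ket j\ket x$ and $\mu=1/K$. The average of $\Delta$ over these choices is the left side of \eqref{eq:hyb}. By concavity of the square root,
\begin{equation}\label{eq:final}
\frac2{3K}\le2\sqrt{\frac NK\,\EE[\CF]}+3\Big(\frac NK\Big)^{3/2}.
\end{equation}
The last term is at most $1/(3K)$, because $K\ge81N^3$. Rearranging gives $\EE[\CF]\ge1/(36NK)$.
\end{IEEEproof}

The theorem places no limit on the running time of the first phase, and neither does its first consequence. Recall that UniqueQMA \cite{ABBS22} is the subclass of QMA in which, on yes-instances, the verifier's acceptance operator has second eigenvalue at most $1/3$.

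\begin{corollary}\label{cor:ground}
Suppose Problem \ref{pb:dec} has a protocol with $N=\poly(n)$, $Q=O(\log n)$, and a second phase of time $\poly(n,F)$. Then the unique ground state of any local Hamiltonian with inverse-polynomial gap can be prepared to error $2^{-n}$ by a polynomial-size circuit. Moreover, $\mathrm{UniqueQMA}\subseteq\mathrm{QCMA}$.
\end{corollary}
\begin{IEEEproof}
Let $\psi$ be the ground state, or the top eigenvector of the verifier. It has a polynomial-size test with exponentially small error. In the first case, use phase estimation with a hardwired energy threshold. In the second, use witness-preserving amplification \cite{MW05}.

Apply Theorem \ref{th:rec} with a suitable $k=O(\log n)$. Replace the memory using \eqref{eq:mem} and hardwire the best classical message. This gives a polynomial-size circuit whose output has fidelity $1/\poly$ with $\psi$. The test provides an approximate reflection about $\psi$, so fixed-point amplitude amplification \cite{GSLW19} prepares $\psi$. The description of the resulting circuit is a classical witness, and soundness is inherited from the original verifier.
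\end{IEEEproof}

\subsection{The Optimal Time--Memory Trade-off}\label{sec:trade}
We begin with two algorithms. They are direct applications of known tools, and serve to show that the lower bound is attained.

\begin{theorem}\label{th:upper}
\begin{enumerate}
\item For $B\ge1$ and $\epsilon<1$, Problem \ref{pb:est} can be solved with $Q=0$, $N=O(B/\epsilon^2)$, and $\tilde O(\sqrt{Bd}/\epsilon)$ uses of $C$ and its inverse. Each use comes with $\poly(n,N,F)$ other gates.
\item For every $0\le Q\le n$, Problem \ref{pb:dec} can be solved with $O(1)$ copies in time $\sqrt{d/2^Q}\,\poly(n,F)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
1) Let $\bar\sigma$ be the average of $N=\lceil120B/\epsilon^2\rceil$ Clifford snapshots. By \eqref{eq:hkp} and Chebyshev's inequality,
\[
(d+1)\tr(O_C\bar\sigma)-d\tr(O_C\,\II/d)
\]
is within $\epsilon/2$ of $\tr(O_C\rho)$ with probability at least $0.9$. By \eqref{eq:hkp} and Markov's inequality, $\tr(O_C^{(2)}\bar\sigma)\le20B/d$ with probability at least $0.9$. The output of $C$ then has variance at most $20B/d$ on both $\bar\sigma$ and $\II/d$, and the second phase can prepare both states. Estimate each mean to error $\epsilon/(4d+4)$ with confidence $0.95$.

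2) For $Q<7$, use part 1. Otherwise let $D=2^Q$ and $t=D/(10d)$. Apply a random Clifford unitary $U$ to one copy, measure $n-Q$ qubits with outcome $b$, and store the rest. Let $R_b=U^\dagger(\proj b\otimes\II)U$. Restoring $\ket b$, undoing $U$ and running $C$ accepts according to $H=R_bO_CR_b$, where we identify the memory with the range of $R_b$. The second phase applies eigenvalue discrimination to $H$ with threshold $t$.

Suppose the input is $\psi$. Put $p_b=\norm{R_b\psi}^2$ and $e_b=\norm{R_b(O_C-\proj\psi)R_b}_1$, so that $\sum_be_b\le\eta$. There are $d/D$ outcomes, so those with $p_b<2t$ have total probability at most $0.2$. For any other outcome, the stored state $\psi_b=R_b\psi/\sqrt{p_b}$ satisfies $\norm{(H-p_b)\psi_b}\le e_b$. Its component on eigenvalues below $t$ therefore has norm, and hence squared norm, at most $2e_b/p_b$. The rejection probability is at most $0.2+2\eta+0.01<1/3$.

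Suppose the input is $\phi\perp\psi$. The Clifford group is a 2-design, so
\[
\EE_U\sum_bR_b\proj\phi R_b=\alpha\proj\phi+(1-\alpha)\frac{\II}d,\qquad\alpha=\frac{dD-1}{d^2-1}\le\frac Dd .
\]
Since $\chi(H)\preceq0.01\,\II+2H/t$, the acceptance probability is at most
\[
0.01+\frac2t\Big(\frac{\eta D}d+\frac{1+\eta}d\Big)=0.01+20\eta+\frac{20(1+\eta)}D<\frac13 .
\]
\end{IEEEproof}

For the lower bound we must run the receiver without having any copy of $\psi$. The next lemma shows that, after scrambling, the classical string can be guessed at a cost that does not depend on its length.

\begin{lemma}\label{lem:guess}
Let $p(s|\phi)$ be the outcome distribution of a measurement on $\phi^{\otimes N}$. Let $W$ satisfy \eqref{eq:design} with $t=2N$, and set $\nu(s)=\EE_W\,p(s|W\ket0)$. For every pure state $a$ and every function $h$ with values in $[0,1]$,
\[
\Big(\EE_W\sum_sp(s|Wa)\,h(W,s)\Big)^2\le3\cdot4^N\;\EE_W\sum_s\nu(s)\,h(W,s).
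\]
\end{lemma}
\begin{IEEEproof}
Let $E_s$ be the measurement operators and $\nu_0(s)=\tr(E_s\Pi_N)/D_N$. Outcomes with $\nu_0(s)=0$ never occur. By \eqref{eq:design}, $\nu\ge\nu_0/2$. We also have $\Pi_{2N}\preceq\Pi_N\otimes\Pi_N$ and $D_N^2/D_{2N}\le\binom{2N}N\le4^N$. Thus
\[
\EE_W\,p(s|Wa)^2\le\frac32\,\frac{\tr\big((E_s\otimes E_s)\Pi_{2N}\big)}{D_{2N}}\le\frac32\,4^N\nu_0(s)^2 .
\]
It follows that $\EE_W\sum_sp(s|Wa)^2/\nu(s)\le3\cdot4^N$. Now apply Cauchy--Schwarz and $h^2\le h$.
\end{IEEEproof}

\begin{theorem}\label{th:lower}
Assume QSETH, and fix $0\le\theta<1$ and $0<c\le(1-\theta)/2$. No uniform protocol with $N=o(n)$ and $Q\le\theta n$ solves Problem \ref{pb:dec} in total time $d^{(1-\theta)/2-c}\poly(n,F)$.
\end{theorem}
\begin{IEEEproof}
A Boolean circuit on $n$ variables with a unique satisfying assignment $x$ is a test of $\ket x$. Choose $k=O(\log n)$ as required by Theorem \ref{th:rec}, and modify the protocol on $n+k$ qubits as follows. The first phase draws $W$ as in Lemma \ref{lem:guess}, applies it to every copy, and records it. The second phase prepends $W^\dagger$ to the given test. The modified protocol still solves Problem \ref{pb:dec}, and the tests involved have polynomial size. By Theorem \ref{th:rec}, measuring the receiver's output gives $x$ with probability at least $\beta=1/(36NK)$.

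Now consider an algorithm that has no access to $x$. It draws $j$, $(G_r)_{r\ne j}$ and $W$ as the sender would. It draws $s$ from $\nu$, by running the original first phase on copies of $W'\ket0$ for an independent $W'$. It then runs the receiver with a maximally mixed memory.

For fixed $j$ and masks, let $h(W,s)$ be the largest probability, over all memory states, that the receiver outputs $x$. Lemma \ref{lem:guess}, Jensen's inequality and \eqref{eq:mem} show that the algorithm finds $x$ with probability at least
\[
\frac{\beta^2}{3\cdot4^N\,2^Q}.
\]
Amplitude amplification finds $x$ with $O(2^{N+Q/2}/\beta)$ runs. The total time is $2^{(1/2-c)n+o(n)}$ times a polynomial in the circuit size. The Valiant--Vazirani reduction \cite{VV86} removes the uniqueness promise with polynomial overhead and no new variables. This contradicts QSETH.
\end{IEEEproof}

Only exact rank-one projectors were used in this proof. The same argument shows that a polynomial-time protocol with $N,Q=O(\log n)$ implies $\mathrm{NP}\subseteq\mathrm{BQP}$.

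\subsection{Protocols with Polynomially Many Copies}\label{sec:crypto}
With many copies, the record can no longer be guessed. Instead, we construct states that have a test but cannot be rebuilt from any efficiently produced record.

Fix an integer $L\ge4$ and a security parameter $\lambda$, and take $q=2^{L\lambda}$ and $m$ from Assumption \ref{as:crypto}. Identify $\ZZ_q^{(L+1)m}$ with the strings of length $n=L(L+1)m\lambda$, and set
\[
\ell=3n,\qquad R=2^{(L-3)Lm\lambda},\qquad\text{so that}\qquad\log_2R=\frac{L-3}{L+1}\,n .
\]
The obfuscator and the puncturable PRFs use a parameter $\kappa=\poly(\lambda)$ with $\kappa^c\ge2n$. Before obfuscation, each program is padded to the size of the largest program that replaces it in the proofs. These sizes are fixed polynomials in $\lambda$.

Draw a uniform matrix $A\in\ZZ_q^{(L+1)m\times\ell}$ and a puncturable PRF $f:\{0,1\}^n\to\{0,1\}$. The state is
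\[
\ket{\psi_f}=2^{-n/2}\sum_x(-1)^{f(x)}\ket x .
\]
Let $\mathsf e$ be an obfuscation of the \emph{edge program}
\[
(x,r)\mapsto f(x)\oplus f(x+Ar),\qquad r\in\{0,1\}^\ell .
\]
The circuit $C$ prepares an ancilla $r$ in the uniform superposition and applies $\ket{x,r}\mapsto(-1)^{\mathsf e(x,r)}\ket{x+Ar,r}$. It accepts if the ancilla is still in the uniform superposition.

\begin{lemma}\label{lem:test}
With probability at least $1-2^{-n}$ over $A$, we have $\norm{O_C-\proj{\psi_f}}_1\le2^{-n}$.
\end{lemma}
\begin{IEEEproof}
Let $T_A=\EE_r\sum_x\ket{x+Ar}\bra x$ and $Z_f=\sum_x(-1)^{f(x)}\proj x$. The accepting Kraus operator is $Z_fT_AZ_f$, so $O_C=Z_fT_A^\dagger T_AZ_f$. This operator is positive and fixes $\psi_f$. Hence the distance in question is $\tr(O_C)-1$, where $\tr(O_C)=2^n\Pr_{r,r'}[Ar=Ar']$. If $r\ne r'$, then $r-r'$ has an entry $\pm1$, so $A(r-r')$ is uniform. Thus $\EE_A\tr(O_C)\le1+2^{n-\ell}$, and Markov's inequality applies.
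\end{IEEEproof}

We will use the following standard consequence of puncturing (cf.\ \cite{CLTV15}).

\begin{lemma}\label{lem:shift}
Let $h:\{0,1\}^n\to\{0,1\}$ be any fixed circuit that fits within the padding. Then $\iO(f)$ and $\iO(f\oplus h)$ are indistinguishable.
\end{lemma}
\begin{IEEEproof}
For $0\le t\le2^n$, let $f_t$ equal $f\oplus h$ on the inputs $x<t$ and $f$ elsewhere. To pass from $\iO(f_t)$ to $\iO(f_{t+1})$, puncture the key at $t$ and hardwire the output $f(t)$. This does not change the function. Replace the hardwired bit by a uniform bit, and then by $f(t)\oplus h(t)$. Finally, restore the key. Each of these four steps costs at most $2^{-\kappa^c}$, so the total advantage is at most $4\cdot2^{-n}$.
\end{IEEEproof}

The next lemma shows that $\psi_f$ cannot be compressed. The idea is that the graph with edges $x\to x+Ar$ is indistinguishable from one that splits into $R$ cells, whose relative signs the test does not check.

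\begin{lemma}\label{lem:incomp}
Let a polynomial-size sender receive $C$ and $N=\poly(\lambda)$ copies of $\psi_f$. Let it send a classical string and $Q\le\log_2R-\lambda$ qubits to a polynomial-size receiver, who also knows $C$ and outputs $\tau$. Then $\EE\bra{\psi_f}\tau\ket{\psi_f}$ is negligible in $\lambda$.
\end{lemma}
\begin{IEEEproof}
Consider the experiment that prepares the copies, runs both parties, and projects the output onto the prepared state. It is efficient, given $C$ and superposition queries to the phase function. We modify it in six steps, each of which changes the success probability negligibly.

\emph{Step 1.} Keep the first $m$ rows $A_0$ of $A$, and replace the other $Lm$ rows by $SA_0+E$. Here $S$ is uniform and $E$ consists of LWE errors. This is indistinguishable by LWE, applied row by row. For $x=(x_0,x_1)$, define $\pi(x)=x_1-Sx_0\in\ZZ_q^{Lm}$. Then
\begin{equation}\label{eq:short}
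\pi(x+Ar)-\pi(x)=Er,\qquad\norm{Er}_\infty\le\ell\,2^\lambda<2^{2\lambda}
\end{equation}
for large $\lambda$.

\emph{Step 2.} Let $g:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$ be a pseudorandom generator, and draw $y\in\{0,1\}^{2\lambda}$ uniformly. For $z\in\{0,\dots,q-1\}$, write $\operatorname{mid}(z)=\lfloor z/2^{2\lambda}\rfloor\bmod2^\lambda$. Call $x$ \emph{marked} if $g(\operatorname{mid}(\pi(x)_i))=y$ for some coordinate $i$. Change the edge program so that it outputs $0$ when $x$ or $x+Ar$ is marked. Otherwise it works as before, but evaluates $f$ through an inner obfuscation $\tilde f=\iO(f)$. The experiment also uses $\tilde f$ for the phases. With probability at least $1-2^{-\lambda}$, the string $y$ is outside the range of $g$ and nothing is marked. The security of $\iO$ therefore applies.

\emph{Step 3.} Replace $y$ by $g(u)$ for uniform $u\in\{0,\dots,2^\lambda-1\}$. This is indistinguishable because $u$ is used nowhere else. Define the \emph{cell} of $x$ coordinatewise by
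\[
\operatorname{cell}(x)_i=\Big\lfloor\frac{(\pi(x)_i-u\,2^{2\lambda})\bmod q}{2^{3\lambda}}\Big\rfloor .
\]
There are $R$ cells. They have equal size, since $\pi$ is a surjective homomorphism.

If neither $x$ nor $x+Ar$ is marked, they lie in the same cell. Indeed, by \eqref{eq:short}, their shifted $i$th coordinates are at cyclic distance less than $2^{2\lambda}$. If these lay in different blocks of length $2^{3\lambda}$, one would be among the first $2^{2\lambda}$ elements of its block. The corresponding unshifted coordinate would have $\operatorname{mid}$ equal to $u$, so that point would be marked.

\emph{Step 4.} Let $h(x)=\gamma(\operatorname{cell}(x))$, where $\gamma$ is an independent one-bit PRF secure against superposition queries. Replace $\tilde f$ by $\iO(f\oplus h)$ everywhere. This is indistinguishable by Lemma \ref{lem:shift}. The prepared state is now $\psi_{f\oplus h}$.

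\emph{Step 5.} Inside the edge program only, replace $\tilde f$ by $f$. By the claim in Step 3, $h$ cancels on every edge with unmarked endpoints. The program computes the same function, so the security of $\iO$ applies. Now $C$ does not depend on $\gamma$.

\emph{Step 6.} Replace $\gamma$ by a uniformly random function. This is indistinguishable because $\gamma$ is now accessed only through queries.

It remains to bound the success probability in the last experiment. Fix all of its setup except $\gamma$. The state is $R^{-1/2}\sum_{j\in[R]}\zeta_j\ket{\varphi_j}$, where $\zeta\in\{\pm1\}^R$ is uniform. The $\varphi_j$ are fixed and orthonormal: they are the normalized restrictions of $\psi_f$ to the cells. Let $\tau_s$ be the receiver's output on the string $s$ and a maximally mixed memory. The matrix $\Sigma_s=(\operatorname{Re}\bra{\varphi_i}\tau_s\ket{\varphi_j})_{i,j}$ is positive semidefinite with trace at most $1$. By \eqref{eq:mem}, the success probability is at most
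\[
\frac{2^Q}R\,\EE\big[\zeta^\top\Sigma_s\zeta\big].
\]
For a real unit vector $v$ and a standard Gaussian $Y$,
\[
\EE_\zeta\,e^{(v\cdot\zeta)^2/4}=\EE_Y\EE_\zeta\,e^{Y(v\cdot\zeta)/\sqrt2}\le\EE_Y\,e^{Y^2/4}=\sqrt2 .
\]
By convexity, $\EE_\zeta\exp(\zeta^\top\Sigma_s\zeta/4)\le\sqrt2$ for each fixed $s$. The $N$ copies lie in a fixed space of dimension $R^N$, so Holevo's bound gives $I(\zeta;s)\le N\ln R$. Apply the Donsker--Varadhan inequality to the joint law of $(\zeta,s)$ and the product of its marginals:
\[
\tfrac14\,\EE\big[\zeta^\top\Sigma_s\zeta\big]\le I(\zeta;s)+\ln\sqrt2 .
\]
The success probability is therefore at most $2^{-\lambda}(4N\ln R+2)$, which is negligible.
\end{IEEEproof}

Theorem \ref{th:rec} and Lemma \ref{lem:incomp} already exclude efficient protocols with $N=\poly(n)$. If $N$ may also grow with $F$, the argument becomes circular, because the table of masks is longer than $N$. We avoid this by obfuscating the table.

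\begin{theorem}\label{th:crypto}
Under Assumption \ref{as:crypto}, for every constant $\xi>0$, no protocol with $Q\le(1-\xi)n$ solves Problem \ref{pb:dec} in total time $\poly(n,F)$. This holds even if the first phase is told $F$ and measures $\poly(n,F)$ copies jointly.
\end{theorem}
\begin{IEEEproof}
Suppose such a protocol exists, with $\xi\le1$. Take $L\ge8/\xi$, draw $(\psi_f,C)$ as above, and use the protocol on $n+\lambda$ qubits. We have $\log_2R\ge(1-\xi/2)n$ and $\xi n/2\ge2\lambda$. Hence $Q\le(1-\xi)(n+\lambda)\le\log_2R-\lambda$.

The label register of \eqref{eq:lift} now has $\lambda$ qubits, and only its first $K=2^k$ values are used. For a classical circuit $\mathsf P:[2^\lambda]\to\CG$, let $C[\mathsf P]$ be the circuit $C[\bG]$ in which $G_r=\mathsf P(r)$ is computed and uncomputed coherently. Let $\mathsf G:[2^\lambda]\to\CG$ be a puncturable PRF, and define two kinds of programs.
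\begin{itemize}
\item $\mathsf P_j$ outputs $-\mathsf G(r)$ for $r\le j$, and $\mathsf G(r)$ otherwise.
\item $\mathsf P_{j,G}$ holds the key punctured at $j$. It outputs $G$ at $r=j$ and agrees with $\mathsf P_j$ elsewhere.
\end{itemize}
For all these programs, $C[\iO(\mathsf P)]$ has size at most some $F'=\poly(\lambda)$ that does not depend on $k\le\lambda$. Let $N=\poly(\lambda)$ be the number of copies that the protocol uses for size $F'$. Only now choose $K$, with $81N^3\le K<162N^3$. For large $\lambda$ we have $k\le\lambda$.

Let $\alpha_j$ be the acceptance probability when the circuit is $C[\iO(\mathsf P_j)]$ and the input is \eqref{eq:lift} with $\psi=\psi_f$ and $G_r=\mathsf G(r)$. By Lemma \ref{lem:test} and the correctness of the protocol, \eqref{eq:hyb} holds up to a negligible error.

The programs $\mathsf P_{j-1}$ and $\mathsf P_{j,\mathsf G(j)}$ are equivalent, and so are $\mathsf P_j$ and $\mathsf P_{j,-\mathsf G(j)}$. The experiments defining $\alpha_{j-1}$ and $\alpha_j$ are efficient, since $\psi_f$ can be prepared from $f$. We may therefore switch to the punctured programs, and then replace $\mathsf G(j)$ by a uniform mask $G$ in both the input and the program. The error is negligible, uniformly in $j$, because security is non-uniform.

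After these changes, $\alpha_{j-1}-\alpha_j$ becomes the average of the quantity $\Delta$ of Lemma \ref{lem:core}. Here $a$, $J$ and $\mu$ are as in the proof of Theorem \ref{th:rec}. The circuit $\mathsf D$, on mask $G$, obfuscates $\mathsf P_{j,G}$ with fresh coins and runs the second phase on $C[\iO(\mathsf P_{j,G})]$. Thus \eqref{eq:final} holds up to a negligible error, and
\[
\EE[\CF]\ge\frac{1-o(1)}{36NK}.
\]

This fidelity is achieved by efficient parties. The sender draws $j$ and the punctured key, and prepares $a^{\otimes N}$ from its copies, up to negligible error. It runs the first phase and sends the record, $j$ and the key. The receiver runs $\mathsf{Rec}[\mathsf D]$. Since $NK=\poly(\lambda)$, this contradicts Lemma \ref{lem:incomp}.
\end{IEEEproof}

In hyperefficient shadow tomography \cite{Aar18}, a polynomial-time learner receives copies of $\rho$ and a circuit that performs a two-outcome measurement $O_i$ on input $i$. It must output the description of a quantum circuit that estimates $\tr(O_i\rho)$ from $i$. The next result extends the impossibility shown in \cite{CG24,CKNY24}, under Assumption \ref{as:crypto}, to families for which CST is sample-efficient.

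\begin{corollary}
Under Assumption \ref{as:crypto}, hyperefficient shadow tomography is impossible even for families in which every observable satisfies $\tr(O_i^2)\le\tr(O_i)\le2$.
\end{corollary}
\begin{IEEEproof}
Fix $A$. Let the index $i=(k,\mathsf e,\mathsf P)$ range over $k\le\lambda$ and all classical circuits $\mathsf e,\mathsf P$ of the sizes used above, and let $O_i$ be the observable of $C[\mathsf P]$. For any $\mathsf e$, the entries of the accepting Kraus operator of $C$ are bounded in modulus by those of $T_A$. Hence $\tr(O_i)\le\tr(T_A^\dagger T_A)\le2$ for all $i$, except with probability $2^{-n}$ over $A$.

A hyperefficient learner for this family is a protocol with $Q=0$ that handles every test used in the proof of Theorem \ref{th:crypto}. Its first phase depends on $A$. Lemma \ref{lem:incomp} allows the sender to know $A$, so the same contradiction follows.
\end{IEEEproof}

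\section{Conclusion}
Any method for predicting rank-one observables from a stored record also rebuilds the state from such a record. Under QSETH, the optimal dependence on the dimension for QCQC with $o(n)$ copies is therefore $\sqrt d$. For the decision problem, each stored qubit saves a factor $\sqrt2$. Under standard cryptographic assumptions, polynomial time is out of reach with any polynomial number of copies, unless almost $n$ qubits are stored.

Two questions remain open. First, we do not know whether the exponent of Theorem \ref{th:lower} stays optimal for $N=\poly(n)$. Second, our lower bounds concern circuits that \emph{measure} the observable, which is the model of \cite{HH25}. They do not apply when the second phase is also given a circuit that \emph{prepares} the target. For that model we know only the black-box impossibility of \cite{Kre21}.

\end{document}
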